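# Memory threshold and convergence order of the Riemannian subspace limited-memory SR1 trust region method

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Riemannian subspace SR1 trust region method with $m$ stored pairs, for runs converging to a nondegenerate minimizer on a $d$-dimensional manifold. The method has been stated to converge $(d+1)$-step superlinearly with no restriction on $m$. We show that this fails for $m=1$, and for all $2\le m<d$ if the run may start from a filled memory.

For $m\ge d$ we prove $d$-step superlinear convergence, assuming that the relative subproblem residuals tend to zero and that the SR1 formula is stable. If also the Hessian is Lipschitz, no pair is skipped and the trust region becomes inactive, the convergence is $(d+1)$-step quadratic. Under the residual and stability conditions, memory $r$ gives $(r+1)$-step superlinear convergence, whatever $d$ is, when the Hessian is a rank-$r$ perturbation of the limiting initial operator. Neither condition is needed for a regularized formula, if the Hessian is Lipschitz and is dominated by the initial operator.

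**Keywords** Riemannian optimization · Subspace method · Limited-memory SR1 · Superlinear convergence

## 1 Introduction

We consider the problem
$$\min f(x)\quad\text{s.t.}\quad x\in\mathcal M, \tag{1.1}$$
where $\mathcal M$ is a Riemannian manifold of dimension $d$. Trust region methods for (1.1) are developed in [1,2]. When the Hessian is unavailable, it can be replaced by a symmetric rank-one (SR1) approximation.

With full memory, the SR1 trust region method is $(d+1)$-step superlinearly convergent, both in $\mathbb R^d$ [3] and on manifolds [9]. A line search version is $2d$-step quadratically convergent [11]. These results assume bounded approximations and that the updates pass a test on their denominators. Orders above one are known for several other methods that store a full matrix [8,12,19]. Limited-memory Riemannian SR1 methods appear in [9,10].

Wei and Yang [16] combined the limited-memory formula with a subspace subproblem. Their main local result, [16, Theorem 4.2], asserts $(d+1)$-step superlinear convergence under a condition on the subproblem residual, for any memory $m$. The proof takes over a lemma from the full-memory theory, although the operator is rebuilt from $m$ pairs at every iteration. We find the memory that this method needs and improve the rate.

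- **Memory $m\ge d$.** Under a residual condition weaker than that of [16], and a stability condition, the convergence is $d$-step superlinear. With a Lipschitz Hessian, no skipped pairs and an inactive trust region it is $(d+1)$-step quadratic, and we give an R-order for each $m$ (Theorem 4.1).
- **Memory independent of $d$.** Under the same two conditions, if the scalings tend to $\lambda$ and the Hessian differs from $\lambda\,\mathbf{id}$ by rank $r\le m$, the convergence is $(r+1)$-step superlinear (Theorem 4.2). If $m\ge2r+1$ and the Hessian is Lipschitz, a new scaling rule gives $m$-step superlinear convergence without knowledge of $\lambda$ (Theorem 4.3).
- **Removing the two conditions.** For a regularized formula, a Lipschitz Hessian and an initial operator that dominates it, both conditions can be dropped (Theorem 4.4).
- **Necessity of the memory.** For $2\le m<d$, the method can converge only linearly on a well-conditioned quadratic when started from a filled memory (Theorem 5.1). For $m=1$ we give such a run from an empty memory (Theorem 5.2), so [16, Theorem 4.2] is false as stated.

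Our stability condition follows from the denominator test. It is stronger than the boundedness assumed in [16], and we do not show that it is necessary. The threshold concerns this particular method: restarted conjugate gradients are $d$-step quadratic with constant memory [5].

Approximate secant equations for earlier steps go back to [6]. Orders without linear independence of the steps are obtained in [8,11]. Our main tool is a regularized Gram determinant of consecutive steps, which needs no relation between successive operators. Theorem 4.2 is in the spirit of Winther's bound for conjugate gradients [17]. Theorem 5.1 parallels Powell's analysis of conjugate gradients with a nonstandard start [15]; see also [13] for the Barzilai–Borwein method.

Section 2 fixes the notation and Sect. 3 describes the method. Convergence is analyzed in Sect. 4, and Sect. 5 contains the counterexamples.

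## 2 Notations and definitions

We use a smooth retraction $R$ and a smooth isometric vector transport $\mathcal T_\xi:T_x\mathcal M\to T_{R_x(\xi)}\mathcal M$ with $\mathcal T_0=\mathbf{id}$; see [2]. A list $A$ of $p$ tangent vectors at $x$ is regarded as a linear map $\mathbb R^p\to T_x\mathcal M$, and $A^\flat$ is its adjoint. Norms of linear maps are operator norms. Singular values are written $\sigma_1\ge\sigma_2\ge\cdots$ and are extended by zeros.

For iterates $x_k\to x^*$, put $g_k=\operatorname{grad}f(x_k)$ and $e_k=\operatorname{dist}(x_k,x^*)$.

**Definition 2.1** The convergence is *$p$-step superlinear* if $e_{k+p}/e_k\to0$, and *$p$-step quadratic* if $e_{k+p}=O(e_k^2)$. The *R-order* is at least $q>1$ if $e_k=O(\exp(-cq^k))$ for some $c>0$.

The letter $C$ denotes constants that do not depend on the iteration indices.

## 3 The Riemannian subspace method

### 3.1 The limited-memory SR1 operator

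Let $x_{k+1}=R_{x_k}(s_k)$ and $y_k=\mathcal T_{s_k}^{-1}g_{k+1}-g_k$. At iteration $k$ the memory holds the pairs with indices in
$$J_k=\{j:\max(0,k-m)\le j<k\}.$$
We write $\hat s_j,\hat y_j$ for $s_j/\|s_j\|$ and $y_j/\|s_j\|$, transported along the iterates to $x_k$.

Choose a scaling $\gamma_k$ and a set $I_k\subset J_k$. The pairs outside $I_k$ are said to be skipped. Put $\psi_j=\hat y_j-\gamma_k\hat s_j$ and $\Psi_k=[\psi_j]_{j\in I_k}$. Let $M_k$ be the symmetric matrix with entries $\langle\hat s_i,\psi_j\rangle$ for $i\ge j$ in $I_k$. The compact SR1 formula [4] is
$$\mathcal B_k=\gamma_k\mathbf{id}+\Psi_kM_k^{-1}\Psi_k^\flat. \tag{3.1}$$
The normalization of the pairs does not affect $\mathcal B_k$. The *original method* of [16] takes $I_k=J_k$ and
$$\gamma_k=\langle y_{k-1},y_{k-1}\rangle/\langle s_{k-1},y_{k-1}\rangle. \tag{3.2}$$

**Lemma 3.1** *Starting from $\mathcal B=\gamma_k\mathbf{id}$, apply for $j\in I_k$, in increasing order, the updates*
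$$u_j=\hat y_j-\mathcal B\hat s_j,\qquad \mathcal B\leftarrow\mathcal B+u_ju_j^\flat/\langle u_j,\hat s_j\rangle .$$
*Suppose each passes the denominator test $|\langle u_j,\hat s_j\rangle|\ge\nu\|u_j\|>0$. Then $M_k$ is invertible, the result is (3.1), and $\|\Psi_kM_k^{-1}\|$ is bounded in terms of $m$ and $\nu$ only.*

*Proof* Let $U=[u_j]$ and $D=\operatorname{diag}(\langle u_j,\hat s_j\rangle)$. Let $L$ be lower triangular with $L_{ij}=\langle u_j,\hat s_i\rangle/\langle u_j,\hat s_j\rangle$ for $i\ge j$. The recursion gives $\Psi_k=UL^T$. Taking inner products with the $\hat s_i$ gives $M_k=LDL^T$. Hence
$$\Psi_kM_k^{-1}=UD^{-1}L^{-1},\qquad \Psi_kM_k^{-1}\Psi_k^\flat=UD^{-1}U^\flat.$$
The matrix $L$ has unit diagonal. Its entries, and the norms of the columns of $UD^{-1}$, are at most $1/\nu$. □

### 3.2 The subspace algorithm

The columns of $A_k$ are $g_k$ and the nonzero vectors $\hat s_j,\hat y_j$, $j\in J_k$, each scaled to unit length. With $\bar g_k=A_k^\flat g_k$ and $\bar B_k=A_k^\flat\mathcal B_kA_k$, the subproblem is
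$$\min_{\|z\|\le\Delta_k}\ \bar m_k(z)=f(x_k)+\langle\bar g_k,z\rangle+\tfrac12\langle\bar B_kz,z\rangle. \tag{3.3}$$
By [14, Theorem 4.1], a feasible $z$ solves (3.3) if and only if there is $\beta\ge0$ with
$$(\bar B_k+\beta I)z=-\bar g_k,\qquad \beta(\Delta_k-\|z\|)=0,\qquad \bar B_k+\beta I\succeq0. \tag{3.4}$$

**Algorithm 1** (SLRTR-SR1 [16])

Given $m\ge1$, $0<\tau_1<\tau_2<1$, $0<c_1<1<c_2$, $x_0\in\mathcal M$ and $\gamma_0,\Delta_0>0$, repeat for $k=0,1,\dots$:

1. Form $\gamma_k$, $\mathcal B_k$ and $A_k$.
2. Find a solution $z_k$ of (3.3). Set $s_k=A_kz_k$ and $\rho_k=\dfrac{f(x_k)-f(R_{x_k}(s_k))}{\bar m_k(0)-\bar m_k(z_k)}$.
3. If $\rho_k<\tau_1$, replace $\Delta_k$ by $c_1\Delta_k$ and return to Step 2.
4. Set $x_{k+1}=R_{x_k}(s_k)$. Set $\Delta_{k+1}=c_2\Delta_k$ if $\rho_k>\tau_2$, and $\Delta_{k+1}=\Delta_k$ otherwise.
5. Store $(s_k,y_k)$, keep the last $m$ pairs, and transport them to $x_{k+1}$.

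### 3.3 Two variants

Both variants change only Step 1, and only for $k\ge m$.

*Median scaling.* Let $G_k$ and $P_k$ be the symmetric $m\times m$ matrices with entries $\langle\hat s_i,\hat s_j\rangle$ and $\langle\hat s_i,\hat y_j\rangle$ for $i\ge j$ in $J_k$. If
$$\lambda_{\min}(G_k)\ge\|g_{k-m}\|^{1/2}, \tag{3.5}$$
let $\gamma_k$ be the positive part of the $\lceil m/2\rceil$-th smallest eigenvalue of $G_k^{-1/2}P_kG_k^{-1/2}$. Otherwise keep $\gamma_k=\gamma_{k-1}$. The smallest eigenvalue of this matrix is used for scaling in [7].

*Regularized formula.* Take $I_k=J_k$ and $t_k=\|g_{k-m}\|^{2/3}$. If $t_kI-M_k\succ0$, set
$$\mathcal B_k=\gamma_k\mathbf{id}-\Psi_k(t_kI-M_k)^{-1}\Psi_k^\flat. \tag{3.6}$$
Otherwise set $\mathcal B_k=\gamma_k\mathbf{id}$. We use this formula with an initial operator that dominates the Hessian, as [18] does with full memory.

## 4 Convergence analysis

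Global convergence for bounded $\mathcal B_k$ is treated in [16, Theorem 4.1]. We study the local rate. Only large $k$ matter, so all results of this section also hold for runs started from a nonempty memory.

**Assumption 4.1** The function $f$ is $C^2$, $g_k\ne0$ for all $k$, $x_k\to x^*$ and $s_k\to0$. Moreover, $\operatorname{grad}f(x^*)=0$ and $H=\operatorname{Hess}f(x^*)$ is positive definite.

**Assumption 4.2** (Stability) There is $K$ such that, for large $k$, $M_k$ is invertible, $0\le\gamma_k\le K$ and $\|\Psi_kM_k^{-1}\|\le K$. In addition,
$$\chi_k:=\max_{j\in J_k\setminus I_k}\|\mathcal B_k\hat s_j-\hat y_j\|\to0,$$
where $\chi_k=0$ if no pair is skipped.

**Assumption 4.3** (Residual) $\eta_k:=\|\bar B_kz_k+\bar g_k\|/\|\bar g_k\|\to0$.

The condition $s_k\to0$ is implicit in [16], where $s_k=R_{x_k}^{-1}(x_{k+1})$. The residual hypothesis of [16] is $\eta_k\le\|\bar g_k\|^\theta$ for some $\theta>0$. For the original method, Assumption 4.1 and Lemma 4.1 below bound $\gamma_k$. Assumption 4.2 then holds whenever the updates pass the test of Lemma 3.1. We make no assumption on the rank or conditioning of $A_k$.

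### 4.1 Preparatory results

We identify the tangent spaces near $x^*$ with $\mathbb R^d$ by a smooth orthonormal frame, and write $v_j=s_j/\|s_j\|\in\mathbb R^d$. Let $\lambda_{\min},\lambda_{\max}$ be the extreme eigenvalues of $H$, and let $\kappa=(\lambda_{\max}/\lambda_{\min})^{1/2}$.

**Lemma 4.1** *Under Assumption 4.1,*
$$(\lambda_{\min}-o(1))e_k\le\|g_k\|\le Ce_k,\qquad \sup_{i\ge k}e_i\le(\kappa+o(1))e_k,\qquad \|s_k\|\le(1+\kappa+o(1))e_k. \tag{4.1}$$
*There is a nondecreasing function $\omega$, with $\omega(t)\ge t$ and $\omega(0+)=0$, such that for large $k$ and $j\in J_k$,*
$$\|y_k-Hs_k\|\le\omega(e_k)\|s_k\|,\qquad \|\hat s_j-v_j\|+\|\hat y_j-Hv_j\|\le\omega(e_j). \tag{4.2}$$
*If $\operatorname{Hess}f$ is Lipschitz near $x^*$, we may take $\omega(t)=Ct$.*

*Proof* In normal coordinates at $x^*$,
$$\operatorname{grad}f(x)=Hx+o(\|x\|),\qquad f(x)-f(x^*)=\tfrac12\langle x,Hx\rangle+o(\|x\|^2).$$
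Since $f(x_k)$ decreases, the first two parts of (4.1) follow. Since $s_k\to0$, we have $\operatorname{dist}(x_k,x_{k+1})=(1+o(1))\|s_k\|$, which gives the third.

The map $F(x,\xi)=\mathcal T_\xi^{-1}\operatorname{grad}f(R_x(\xi))$ is $C^1$. Because the gradient vanishes at $x^*$, $\partial_\xi F(x^*,0)=H$. The derivative $\partial_\xi F$ is locally Lipschitz when $\operatorname{Hess}f$ is. Now $y_k=F(x_k,s_k)-F(x_k,0)$ gives the first part of (4.2). Pair $j$ undergoes at most $m$ transports, each of the form $I+O(e_j)$. Enlarging $\omega$ gives the second part. □

Under Assumptions 4.1–4.3, the positive numbers
$$\varepsilon_j=\sup_{i\ge j}\big(\omega(e_i)+\chi_i+\sqrt{\eta_i}\big)$$
are nonincreasing and tend to zero.

**Lemma 4.2** *Under Assumptions 4.1–4.3, for large $k$ we have $\|\mathcal B_k\|\le C$ and*
$$\|(\mathcal B_k-H)v_j\|\le C\varepsilon_j\qquad(j\in J_k), \tag{4.3}$$
$$\|(\mathcal B_k-H)v\|\le(1+K\sqrt m)\|(H-\gamma_kI)v\|+C\varepsilon_{k-m}\|v\|\qquad(v\in\mathbb R^d). \tag{4.4}$$

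*Proof* By (4.2), $\Psi_k$ is bounded, and hence so is $\mathcal B_k$.

Let $j\in I_k$, and compare $\Psi_k^\flat\hat s_j$ with column $j$ of $M_k$. Their entries with $i\le j$ agree. For $i>j$ they differ by $\langle\hat y_i,\hat s_j\rangle-\langle\hat s_i,\hat y_j\rangle$. This is $O(\varepsilon_j)$ by (4.2) and the symmetry of $H$. Therefore
$$\mathcal B_k\hat s_j=\gamma_k\hat s_j+\psi_j+\Psi_kM_k^{-1}O(\varepsilon_j)=\hat y_j+O(\varepsilon_j).$$
For a skipped pair the same estimate follows from $\chi_k\le\varepsilon_j$. Together with (4.2), this proves (4.3).

Put $V=[v_j]_{j\in I_k}$, so that $\|V\|\le\sqrt m$. By (4.2), $\Psi_k^\flat v=V^T(H-\gamma_kI)v+O(\varepsilon_{k-m}\|v\|)$. Substitution in (3.1) gives (4.4). □

The next lemma passes from the reduced residual to the residual in the tangent space. In [16] this is done by an identity that amounts to $A_kA_k^\flat$ acting as a scalar, which is not true in general. We use the sign of the multiplier instead.

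**Lemma 4.3** *Under Assumptions 4.1–4.3, for large $k$ we have $\|\mathcal B_ks_k+g_k\|\le C\sqrt{\eta_k}\,e_k$ and*
$$\frac{e_{k+1}}{e_k}\le\Big(\frac{1+\kappa}{\lambda_{\min}}+o(1)\Big)\|(\mathcal B_k-H)v_k\|+C\varepsilon_k. \tag{4.5}$$

*Proof* Let $\delta=\mathcal B_ks_k+g_k$. Then $A_k^\flat\delta=\bar B_kz_k+\bar g_k$ has norm at most $C\eta_ke_k$. By (3.4), $\langle\delta,s_k\rangle=-\beta\|z_k\|^2\le0$. From (3.1),
$$\|\delta\|^2=\langle\delta,g_k\rangle+\gamma_k\langle\delta,s_k\rangle+\langle\Psi_kM_k^{-1}\Psi_k^\flat\delta,s_k\rangle .$$
The middle term is nonpositive. The vector $g_k/\|g_k\|$ is a column of $A_k$, and each $\psi_j$ is a combination of two columns with bounded coefficients. The other two terms are therefore at most $C\|A_k^\flat\delta\|e_k\le C\eta_ke_k^2$.

Finally,
$$\|g_{k+1}\|=\|g_k+y_k\|\le\|\delta\|+\|(\mathcal B_k-H)s_k\|+\omega(e_k)\|s_k\|, \tag{4.6}$$
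and (4.1) gives (4.5). □

**Lemma 4.4** *Let $Z$ be a $d\times d$ matrix, let $v_j,\dots,v_{j+n}$ be unit vectors, and let $h_j,\dots,h_{j+n}>0$. For $j\le k\le j+n$, define $D_k>0$ by*
$$D_k^2=h_k^2+\min_{c}\Big\{\Big\|Z\Big(v_k-\sum_{i=j}^{k-1}c_iv_i\Big)\Big\|^2+\sum_{i=j}^{k-1}h_i^2c_i^2\Big\}.$$
*Then*
$$\prod_{k=j}^{j+n}D_k^2=\sum_{I\subset\{j,\dots,j+n\}}\Gamma_I\prod_{i\notin I}h_i^2, \tag{4.7}$$
*where $\Gamma_I$ is the Gram determinant of $(Zv_i)_{i\in I}$ and $\Gamma_\emptyset=1$. Moreover, $\Gamma_I\le(\sigma_1(Z)\cdots\sigma_{|I|}(Z))^2$.*

*Proof* Append to $Zv_k$ the corresponding coordinate vector of $\mathbb R^{n+1}$, multiplied by $h_k$. Then $D_k$ is the distance from this extended vector to the span of the preceding ones. The left side of (4.7) is thus the Gram determinant of the extended vectors.

Their Gram matrix is that of the $Zv_k$ plus $\operatorname{diag}(h_k^2)$. Expansion in principal minors gives (4.7). Unit vectors span a parallelepiped of volume at most one, and $Z$ multiplies $p$-dimensional volumes by at most $\sigma_1(Z)\cdots\sigma_p(Z)$. □

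### 4.2 Local convergence when $m\ge d$

**Theorem 4.1** *Let Assumptions 4.1–4.3 hold and let $m\ge d$. For $d\le n\le m$ and large $k$,*
$$e_{k+n}\le Ce_k\prod_{i=0}^{n-d}\varepsilon_{k-1+i}. \tag{4.8}$$
*In particular, the convergence is $d$-step superlinear.*

*Suppose in addition that $\operatorname{Hess}f$ is Lipschitz near $x^*$, that $\chi_k=0$ for large $k$, and that $\eta_k=O(e_k^\theta)$ with $\theta>0$. Put $\alpha=\min\{1,\theta/2\}$. Then*
$$e_{k+d}\le Ce_ke_{k-1}^\alpha,\qquad e_{k+d+1}\le Ce_k^{1+\alpha}, \tag{4.9}$$
*and the R-order is at least the root $q>1$ of*
$$q^{m+1}=q+\alpha(1+q+\dots+q^{m-d}). \tag{4.10}$$
*If the trust region constraint is eventually inactive, we may take $\alpha=1$.*

*Proof* Fix a large $j$ and any $1\le n\le m$. Apply Lemma 4.4 with $Z=I$ and $h_i=\varepsilon_i$. For $j<k\le j+n$, the indices $j,\dots,k-1$ belong to $J_k$. By Lemma 4.2, for all coefficients $c_i$,
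$$\|(\mathcal B_k-H)v_k\|\le C\Big\|v_k-\sum_{i=j}^{k-1}c_iv_i\Big\|+C\sum_{i=j}^{k-1}|c_i|\varepsilon_i .$$
Choose the minimizing coefficients in the definition of $D_k$. Then (4.5) and the Cauchy–Schwarz inequality give $e_{k+1}/e_k\le CD_k$. Since $D_j\ge1$,
$$\frac{e_{j+n+1}}{e_{j+1}}\le C\prod_{k=j}^{j+n}D_k. \tag{4.11}$$

Now let $n\ge d$. In (4.7), $\Gamma_I\le1$ for every $I$, and $\Gamma_I=0$ if $|I|>d$. Every nonzero term therefore contains at least $n+1-d$ factors $\varepsilon_i^2$. The $\varepsilon_i$ are nonincreasing and eventually below one, so
$$\prod_{k=j}^{j+n}D_k\le2^{(n+1)/2}\varepsilon_j\cdots\varepsilon_{j+n-d}.$$
This proves (4.8), and $n=d$ gives the superlinear convergence.

Under the additional hypotheses, (4.1) gives $\varepsilon_i\le Ce_i^\alpha$. The first part of (4.9) is then (4.8) with $n=d$. The second follows by shifting $k$ and using $e_{k+1}\le Ce_k$.

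Put $\ell_k=-\ln(C'e_k)$. If $C'$ is large enough, (4.8) with $n=m$ becomes
$$\ell_{k+m}\ge\ell_k+\alpha\sum_{i=0}^{m-d}\ell_{k-1+i}.$$
Choose $c>0$ so that $\ell_k\ge cq^k$ at $m+1$ consecutive large indices. By (4.10) and induction, this inequality holds at all later indices.

Finally, an inactive constraint gives $\eta_k=0$ by (3.4). □

For $\alpha=1$, equation (4.10) gives $q^{m+1}>m-d+2$. As $m\to\infty$, its root tends to that of $q^d(q-1)=1$, the order obtained in [8] for a two-sided rank-one method with a full matrix.

### 4.3 Local convergence with memory independent of $d$

**Theorem 4.2** *Let Assumptions 4.1–4.3 hold and let $\gamma_k\to\lambda$. Put $Z=H-\lambda I$ and $C_0=(1+K\sqrt m)(1+\kappa)/\lambda_{\min}$. For $0\le n\le m$,*
$$\limsup_{k\to\infty}\frac{e_{k+n+1}}{e_k}\le C_0^{\,n+1}\sigma_1(Z)\cdots\sigma_{n+1}(Z). \tag{4.12}$$
*If $r=\operatorname{rank}Z\le m$, the convergence is $(r+1)$-step superlinear, and for large $k$,*
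$$e_{k+r+1}\le Ce_k\sup_{i\ge k-m}(\varepsilon_i+|\gamma_i-\lambda|). \tag{4.13}$$

*Proof* Fix a large $j$, and let $\epsilon=\sup_{i\ge j-m}(\varepsilon_i+|\gamma_i-\lambda|)$. For $j\le k\le j+n$, apply (4.4) to $v_k-\sum_{i=j}^{k-1}c_iv_i$ and (4.3) to each $v_i$. This gives
$$\|(\mathcal B_k-H)v_k\|\le(1+K\sqrt m)\Big\|Z\Big(v_k-\sum_i c_iv_i\Big)\Big\|+C\epsilon\Big(1+\sum_i|c_i|\Big).$$
Use Lemma 4.4 with all $h_i$ equal to a number $h\ge\epsilon$. By (4.5),
$$e_{k+1}/e_k\le(C_0+o(1)+C\epsilon/h)D_k\qquad(j\le k\le j+n).$$
Multiply these inequalities. With $h=\sqrt\epsilon$, only the term of (4.7) with the full index set can survive as $j\to\infty$, which gives (4.12). With $h=\epsilon$ and $n=r$ that term is zero, so $\prod_kD_k\le C\epsilon$. This gives (4.13). □

Theorem 5.1 will show that the scaling (3.2) can fail for every $m\ge2$ even when $H$ is a rank-two perturbation of a scalar. The median scaling treats such Hessians without knowing the scalar.

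**Theorem 4.3** *Use the median scaling. Let Assumptions 4.1–4.3 hold, and let $\operatorname{Hess}f$ be Lipschitz near $x^*$. Suppose that $\operatorname{rank}(H-\lambda I)=r$ for some $\lambda>0$, and that $m\ge2r+1$. Then the convergence is $m$-step superlinear.*

*Proof* Suppose first that (3.5) holds infinitely often. With $\hat S=[\hat s_j]_{j\in J_k}$, Lemma 4.1 gives
$$P_k=\lambda G_k+\hat S^T(H-\lambda I)\hat S+O(e_{k-m}).$$
Whenever (3.5) holds, $G_k^{-1/2}P_kG_k^{-1/2}$ is therefore within $O(e_{k-m}^{1/2})$ of $\lambda I$ plus a symmetric matrix of rank at most $r$. Such a sum has at most $r$ eigenvalues on either side of $\lambda$. Since $r<\lceil m/2\rceil\le m-r$, its $\lceil m/2\rceil$-th eigenvalue is $\lambda$.

By Weyl's inequality, $\gamma_k\to\lambda$ along these iterations. It is unchanged at the others. Theorem 4.2 gives $(r+1)$-step superlinear convergence, and (4.1) extends this to $m$ steps.

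Suppose next that (3.5) fails for all large $k$. Then $m\ge2$ and $\det G_k\to0$. By (4.2), the Gram determinant of $v_j,\dots,v_{j+m-1}$ tends to zero. The derivation of (4.11) did not use $m\ge d$. Taking $n=m-1$ there and using (4.7), we obtain $e_{j+m}/e_{j+1}\to0$. Again (4.1) finishes the proof. □

Our last positive result uses neither Assumption 4.2 nor Assumption 4.3.

**Theorem 4.4** *Use the regularized formula. Let Assumption 4.1 hold, and let $\operatorname{Hess}f$ be Lipschitz near $x^*$. Suppose that $\gamma_k=\gamma+O(e_k)$ with $\gamma\ge\lambda_{\max}$, and that $m\ge r:=\operatorname{rank}(\gamma I-H)$. Then, for large $k$, no trial step is rejected, $\mathcal B_ks_k=-g_k$, and*
$$e_{k+r+1}\le Ce_ke_{k-m}^{1/3}.$$
*In particular, the convergence is $(r+1)$-step superlinear.*

*Proof* We first estimate the operator. Write
$$N=\gamma I-H\succeq0,\quad Y=N^{1/2}[v_j]_{j\in J_k},\quad \Theta=t_kI+Y^TY,\quad \epsilon=e_{k-m}.$$
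By Lemma 4.1, $t_k$ is of exact order $\epsilon^{2/3}$, and
$$\Psi_k=-N^{1/2}Y+O(\epsilon),\qquad t_kI-M_k=\Theta+O(\epsilon).$$
Hence $t_kI-M_k\succ0$ for large $k$, and its inverse is $\Theta^{-1}+\Theta^{-1}\Xi\,\Theta^{-1}$ with $\|\Xi\|=O(\epsilon)$. We also have $\|\Theta^{-1}\|\le t_k^{-1}$ and $\|Y\Theta^{-1}\|\le t_k^{-1/2}$. It follows that
$$\|\Psi_k(t_kI-M_k)^{-1}\|\le Ct_k^{-1/2},\qquad \mathcal B_k-H=E_k+O(\epsilon^{1/3}), \tag{4.14}$$
where $E_k=N^{1/2}(I-Y\Theta^{-1}Y^T)N^{1/2}$. This matrix satisfies $0\preceq E_k\preceq N$, and
$$\|E_kv\|^2\le\|N\|\langle v,E_kv\rangle=\|N\|\min_c\big\{\|N^{1/2}v-Yc\|^2+t_k\|c\|^2\big\}. \tag{4.15}$$

Next we show that the trust region becomes inactive. By (4.14), $\mathcal B_k\succeq H-o(1)I$. Let $s=A_kz$ be any trial step. By (3.4),
$$-\langle g_k,s\rangle=\langle s,\mathcal B_ks\rangle+\beta\|z\|^2.$$
Thus $\|s\|\le Ce_k$, and the predicted decrease is at least $\frac12\langle s,\mathcal B_ks\rangle\ge\|s\|^2/C$. By Taylor's theorem, the actual decrease minus the predicted decrease is
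$$\tfrac12\langle s,(\mathcal B_k-H)s\rangle+o(\|s\|^2)\ge-o(\|s\|^2).$$
So $\rho_k\ge1-o(1)$, and the radius is eventually never reduced.

The unconstrained minimizer $p=-\mathcal B_k^{-1}g_k$ satisfies
$$\gamma_kp=-g_k+\Psi_k(t_kI-M_k)^{-1}\Psi_k^\flat p.$$
By (4.14), $p=A_kz$ for some $z$ with $\|z\|\le Ce_kt_k^{-1/2}\le Ce_k^{2/3}$. This $z$ is feasible for large $k$. Since $\mathcal B_k\succ0$, we conclude that $s_k=p$.

Finally, apply Lemma 4.4 with $Z=N^{1/2}$, $n=r$ and all $h_i=e_{j-m}^{1/3}$. Use (4.6) with $\delta=0$, together with (4.1), (4.14) and (4.15). We obtain $e_{k+1}/e_k\le CD_k$ for $j\le k\le j+r$. Since $Z$ has rank $r$, (4.7) gives $\prod_kD_k\le Ce_{j-m}^{1/3}$. □

Theorem 4.4 applies to every positive definite $H$ if $m\ge d$ and the scaling is a constant $\gamma\ge\lambda_{\max}$.

For an example with small memory, let $f(x)=-x^TWx$ on a sphere, where $W\succeq0$ has rank $r+1$ and a simple largest eigenvalue $\lambda_1$. At a minimizer, $H=2(\lambda_1I-W)$ on the tangent space. The choice $\gamma_k=-2f(x_k)$ meets the hypotheses with $\gamma=2\lambda_1$. Any memory $m\ge r$ then suffices, in every dimension.

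## 5 Counterexamples

We work in Euclidean space with $R_x(\xi)=x+\xi$ and the identity transport. The runs stay in a bounded set, so they also occur on a large flat torus.

### 5.1 Memory below the dimension

**Theorem 5.1** *Let $2\le m<d$, and let $c>0$ be sufficiently small. There are a quadratic $f(x)=\frac12x^THx$ with $H=I+O(c)$ and points $x_0,\dots,x_m$ with the following property. Start the original method at $x_m$, with the $m$ secant pairs of these points in memory and a sufficiently large radius. Then Assumptions 4.1–4.3 hold, and for all $k\ge m$,*
$$\gamma_k=1,\qquad \mathcal B_k\succ0,\qquad \eta_k=0,\qquad \|x_{k+1}\|=c\|x_k\|.$$
*One may choose $H$ to be a rank-two perturbation of a scalar. Alternatively, one may choose it with $\operatorname{rank}(H-I)=m+1$.*

*Proof* We first take $d=m+1$, and put $p=m+3$.

*An orthogonal map.* Let $T(c)$ be the matrix indexed by $0,\dots,m+1$ with zero diagonal and off-diagonal entries $c^{|i-j|-1}$. At $c=0$ it is the adjacency matrix of a path. Put $b=-1/\lambda_{\min}(T(c))$, which equals $1/(2\cos(\pi/p))$ at $c=0$.

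The Toeplitz matrix $I+bT(c)$ is positive semidefinite and singular. Its leading block of order $m+1$ is positive definite at $c=0$, because $\cos(\pi/(p-1))<\cos(\pi/p)$. The same therefore holds for small $c$.

Hence $I+bT(c)$ is the Gram matrix of unit vectors $\xi_0,\dots,\xi_{m+1}\in\mathbb R^{m+1}$, of which the first $m+1$ form a basis. Cholesky factorization makes them continuous in $c$. By the Toeplitz structure, $Q\xi_i=\xi_{i+1}$ for $0\le i\le m$ defines an orthogonal matrix $Q$.

*An invariant plane.* At $c=0$, consider the angles $\theta_j=\pi+(2j-1)\pi/p$, $0\le j<p$, with weights $(1+2b\cos\theta_j)/p$. Exactly $m+1$ weights are positive and the other two vanish. The trigonometric moments of orders $0,\dots,m+1$ are $1,b,0,\dots,0$, which is the first row of $I+bT(0)$.

So $Q$ has the simple eigenvalues $e^{i\theta_j}$, $2\le j<p$, and the weights are the squared spectral components of $\xi_0$. The conjugate pair with angles $\pi\pm3\pi/p$ has total weight
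$$w_0=\frac8p\sin^2\frac\pi p.$$
This equals $1-1/\sqrt5$ for $p=5$ and is at most $1/3$ for $p\ge6$. In particular, $w_0\in(0,1)$ and $w_0\ne\frac12$.

For small $c$, let $\Pi$ be the orthogonal projector onto the corresponding invariant plane of $Q$. It is continuous in $c$ and commutes with $Q$.

*The Hessian.* Put
$$u=(cQ-I)\xi_0,\qquad w=\|\Pi\xi_0\|^2,\qquad w'=\|\Pi u\|^2/\|u\|^2,\qquad a=b/c.$$
Both $w$ and $w'$ tend to $w_0$ as $c\to0$, and $a>1$ for small $c$. Define
$$\zeta=\frac{w+w'-1}{a\,w'(1-w')},\qquad N=\zeta(\Pi-w'I),\qquad H=I-N.$$
For small $c>0$ we have $\zeta\ne0$ and $\zeta=O(c)$. Thus $N$ is invertible and $H\succ0$. By construction,
$$\langle u,Nu\rangle=0,\qquad \langle\xi_0,N^{-1}\xi_0\rangle=\frac1\zeta\Big(\frac w{1-w'}-\frac{1-w}{w'}\Big)=a. \tag{5.1}$$

*The run.* Let $x_k=c^kH^{-1/2}Q^k\xi_0$, $g_k=Hx_k$ and $s_k=x_{k+1}-x_k$. Since $Q$ commutes with $H$, we have $\|x_{k+1}\|=c\|x_k\|$. The first identity in (5.1) gives $\langle s_k,y_k\rangle=\|y_k\|^2$, so the scaling (3.2) equals one.

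The Gram matrix of the $\xi_i$ gives $\langle g_{k+1},x_i\rangle=ac^{2k+2}$ for $k-m\le i\le k$. Hence $g_{k+1}$ is orthogonal to the $m$ independent columns of $S=[\hat s_j]_{j\in J_k}$, and
$$\langle g_{k+1},s_k\rangle=(1-a)c^{2k+2}. \tag{5.2}$$

Let $v=N^{-1}g_{k+1}$. Since $HN^{-1}=N^{-1}-I$, the second identity in (5.1) gives
$$\langle g_{k+1},v\rangle=(a-1)c^{2k+2}>0.$$
Thus $[S,v]$ is a basis, and $S^TNv=0$. The nonsingular form $N$ is block diagonal in this basis, so $M_k=-S^TNS$ is invertible.

By (3.1), $\mathcal B_k-H=N-NS(S^TNS)^{-1}S^TN$. This matrix vanishes on the columns of $S$ and maps $v$ to $g_{k+1}$. Therefore
$$\mathcal B_k=H+\frac{g_{k+1}g_{k+1}^T}{(a-1)c^{2k+2}}\succeq H.$$
By (5.2), $\mathcal B_ks_k=y_k-g_{k+1}=-g_k$. So $s_k$ is the unique minimizer of the quadratic model, and (3.1) shows that it lies in the range of $A_k$. Also $\rho_k\ge1$, because $\mathcal B_k\succeq H$.

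Multiplication by $cQ$ carries the data of one iteration to those of the next. Hence $\|\Psi_kM_k^{-1}\|$ is constant, and a representation $s_m=A_mz$ gives $s_k=A_k(c^{k-m}z)$. If $\Delta_m>\|z\|$, the algorithm takes exactly these steps.

For $d>m+1$, append coordinates in which all iterates vanish. Giving $H$ the eigenvalue $1+\zeta w'$ on them yields the first choice in the statement. Giving it the eigenvalue $1$ yields the second. □

Thus, for $m\ge2$ and arbitrary initial memory, Assumptions 4.1–4.3 guarantee multistep superlinear convergence of the original method exactly when $m\ge d$. The condition $m\ge r$ in Theorem 4.2 is sharp in the same sense. We have not shown that these initial memories can be reached from an empty one.

For $m=2$ the construction also works at $c=\frac12$. After rescaling it gives
$$H=\operatorname{diag}(6,5,5),\qquad \gamma_k=\tfrac{16}3,\qquad x_k=2^{-k}\big(\sqrt5,\ 2\cos\tfrac{k\pi}3,\ 2\sin\tfrac{k\pi}3\big).$$

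### 5.2 A run from an empty memory

We use the values $m=1$, $\tau_1=0.1$, $\tau_2=0.75$ and $c_2=2$ from the experiments of [16].

**Theorem 5.2** *There are a smooth function on $\mathbb R^4$, with nondegenerate local minimizer $0$, and a run of the original method from an empty memory with the following properties. For every $k\ge2$, the columns of $A_k$ are independent, and*
$$\|\mathcal B_k\|=1,\qquad \eta_k=0,\qquad e_{k+1}=e_k/5.$$

*Proof* For $m=1$, the scaling (3.2) makes $\psi=y_{k-1}-\gamma_ks_{k-1}$ orthogonal to $y_{k-1}$. Hence
$$\mathcal B_k=\gamma_k(I-\psi\psi^T/\|\psi\|^2). \tag{5.3}$$

Let $H=\frac1{25}\operatorname{diag}(24,26,24,26)$, and set
$$x_1=(\sqrt{13},\sqrt{12},0,0),\qquad x_2=\tfrac15(0,0,\sqrt{13},\sqrt{12}),\qquad x_{k+2}=(I-H)x_k.$$
Put $g_k=Hx_k$ and $s_k=x_{k+1}-x_k$ for $k\ge1$. Odd and even iterates lie in orthogonal coordinate planes. Moreover,
$$\|x_k\|=5^{2-k},\qquad \langle g_k,x_{k+2}\rangle=0,\qquad \|g_k\|^2=\langle g_k,x_k\rangle=\tfrac{624}{625}\|x_k\|^2.$$

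*Iterations $k\ge2$.* The vector $y_{k-1}-s_{k-1}=x_{k+1}-x_{k+2}$ is orthogonal to both $g_{k-1}$ and $g_k$. So $\gamma_k=1$, this vector is $\psi$, and $s_k=\psi-g_k$. By (5.3), $\mathcal B_k\succeq0$ and $\mathcal B_ks_k=-g_k$.

The step has coordinates $z_k=(-\|g_k\|,-\|s_{k-1}\|,\|y_{k-1}\|)$, and $\|z_k\|^2\le53$. It solves (3.3) whenever $\Delta_k^2\ge53$. For the quadratic $\frac12x^THx$ it has $\rho_k=24/25$. The columns of $A_k$ are independent because $x_{k-1},g_{k-1},x_k,g_k$ are.

*The first two iterations.* Put $\hat g=g_1/\|g_1\|$. The angle between $\hat g$ and $-s_1$ is acute with sine $1/5$. So there is a unit vector $n\perp s_1$ with
$$\hat g-\tfrac15n=-\tfrac{\sqrt{24}}5\,s_1/\|s_1\|.$$
Set
$$g_0=\|g_1\|(\hat g-n),\qquad x_0=x_1+g_0/10,\qquad \gamma_0=10,\qquad \Delta_0^2=52/3.$$
The first step is $s_0=-g_0/10$, and $y_0=\|g_1\|n$. Since $\langle s_0,y_0\rangle>0$, we have $\mathcal B_1\succeq0$. The vector $s_1$ lies in the plane of $s_0$ and $y_0$ and is orthogonal to $y_0$. Hence $\mathcal B_1s_1=0$ by (5.3).

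A direct calculation gives
$$A_1A_1^T\hat g=\hat g+\tfrac12(\hat g-n)+\tfrac15n=\tfrac32\big(\hat g-\tfrac15n\big).$$
Thus $s_1=A_1z_1$, where $z_1$ is a negative multiple of $\bar g_1$ and $\|z_1\|^2=\frac23\|s_1\|^2=52/3$. By (3.4), $z_1$ solves (3.3) when $\Delta_1=\Delta_0$.

Finally, modify $\frac12x^THx$ by smooth bump functions in small disjoint balls around $x_0$ and $x_1$, outside the closed unit ball. Prescribe the gradients $g_0,g_1$ at these two points. Prescribe the function values so that $\rho_1=1$ and $\rho_0=\frac12$. Then $\Delta_1=\Delta_0$ and $\Delta_2^2=208/3>53$, and the radius never decreases afterwards. □

This run contradicts [16, Theorem 4.2]. For $k\ge2$ it selects one of several solutions of (3.3), as the algorithm permits. By (5.3), an interior solution is never unique for the original method with $m=1$. The columns of $A_1$ are dependent in every run of that method, so a full column rank hypothesis can concern only the later iterations.
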